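\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\g{\mathbf{g}}
\def\uu{\mathbf{u}}
\def\vv{\mathbf{v}}
\def\one{\mathbf{1}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Cc{\mathcal{C}}
\def\Err{\mathrm{Err}}
\def\Gos{\mathrm{Gossip}}

\title{\bf The Optimal Number of Gossip Steps in\\ Communication-Constrained Decentralized Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many decentralized methods alternate local gradient steps with rounds of compressed gossip. We determine, up to an absolute constant, how many rounds are needed in the worst case. Suppose the local objectives are $\hat L$-smooth and their average is $L$-smooth and satisfies the Polyak-\L{}ojasiewicz condition with parameter $\mu$. On a network with spectral gap $\delta$, and with any $\omega$-contractive compressor, our method reaches accuracy $\epsilon$ in
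\[
O\Big(\frac{L}{\mu}\cdot\frac{\log(2\hat L/L)}{\omega\sqrt\delta}\cdot\log\frac1\epsilon\Big)
\]
rounds, using $O(\frac L\mu\log\frac1\epsilon)$ gradients per node. No logarithmic factors are hidden. We prove a matching lower bound for arbitrary randomized first-order protocols, valid once $L/\mu$, $1/\delta$ and $1/\epsilon$ exceed absolute constants. For convex local objectives with a strongly convex average, both bounds hold with $\sqrt{L/\mu}$ in place of $L/\mu$. This improves the best known upper bound even without compression.
\end{abstract}

\section{Introduction}
A network of $n$ clients wants to solve
\begin{equation}\label{eq:problem}
\min_{\x\in\R^d}\Big[f(\x):=\frac1n\sum_{i=1}^n f_i(\x)\Big],
\end{equation}
where the smooth, possibly nonconvex function $f_i$ is accessible to client $i$ alone. Clients talk only to their neighbors, and every message passes through a lossy compressor. This is a standard model for training large models on distributed data, where communication is often the main cost.

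Hashemi, Acharya, Das, Vikalo, Sanghavi and Dhillon \cite{deli} studied \eqref{eq:problem} under the Polyak-\L{}ojasiewicz condition (PLC). Their method, DeLi-CoCo, runs $Q$ compressed gossip steps after each gradient step. Their main theorem has an error floor that decays with $Q$, so accuracy $\epsilon$ takes $O(\log^2(1/\epsilon))$ rounds. Later methods removed the floor \cite{beer,yi,motef,ced}, but their guarantees depend on the network much more strongly than the known lower bound \cite{bai} does. This paper closes the gap.

\subsection{Contribution}
Write $\kappa=L/\mu$ for the condition number of the global objective.

1. We give a compressed gossip procedure that sends one message per step and contracts at rate $1-\omega\sqrt\delta/108$ for every contractive compressor (Proposition~\ref{prop:gossip}). The best earlier procedure \cite{ascent} needs a factor $\log(1/\delta)$ more rounds.

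2. We combine it with gradient tracking. With $Q=O(\log(2\hat L/L)/(\omega\sqrt\delta))$, independent of $\epsilon$, $\mu$ and $n$, the error under PLC decays as $(1-\frac1{2\kappa})^T$ with no floor (Theorem~\ref{thm:pl}).

3. We prove that the resulting number of rounds is optimal in $\kappa$, $\hat L/L$, $\omega$, $\delta$ and $\epsilon$ simultaneously (Theorem~\ref{thm:lower}). The lower bound allows randomization and makes no linear-span assumption.

4. For convex $f_i$ and strongly convex $f$ we prove matching bounds with $\sqrt\kappa$ in place of $\kappa$ (Theorem~\ref{thm:sc}). At $\omega=1$ this answers, for convex local objectives, a question of Yarmoshik and Klimenko \cite{yk}.

\section{Significance and Related Work}

\subsection{Consensus with Compressed Communication}
With exact messages, accelerated gossip reduces disagreement by a constant factor in $O(\delta^{-1/2})$ rounds \cite{liumorse,scaman}. Choco-Gossip \cite{choco} handles every contractive compressor in $O(\omega^{-1}\delta^{-2})$ rounds. It compresses the difference between a variable and a public copy of it, and we use the same device. Toghani and Uribe \cite{scg} added momentum, with a guarantee in terms of $n$ that restricts the compression level.

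The closest result is Ascent-gossip of Yang et al.\ \cite{ascent}, developed for online learning. It repeats the compressor inside each Chebyshev step until the relative error is polynomially small in $\delta$, and takes $O(\omega^{-1}\delta^{-1/2}\log(1/\delta))$ rounds. Our recursion tolerates the compression error directly and takes $O(\omega^{-1}\delta^{-1/2})$ rounds. It discretizes an oscillator with Hessian-driven damping, a mechanism introduced for optimization in \cite{alvarez}.

\subsection{Distributed Optimization with Compressed Communication}
Under PLC and with exact gradients, BEER \cite{beer} and MoTEF \cite{motef} need $O(\frac{\hat L}{\mu\omega\delta^3}\log\frac1\epsilon)$ rounds. The recent CED-EF \cite{ced} also converges linearly under PLC, and the deterministic term of its nonconvex rate scales as $\omega^{-1}\delta^{-2}$. These papers also treat stochastic gradients, which we do not. Without compression, Bai, Liu and Luo \cite{bai} attain the dependence $\delta^{-1/2}$ up to logarithmic factors.

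For strongly convex $f$ and exact messages, the optimal rate in terms of local constants is known \cite{scaman,ksr,lilin}. In terms of global constants the best bound is that of Mudag \cite{mudag}, which has an extra $\log\kappa$ term. Removing this term is listed as open in \cite{yk}. Our outer loop combines gradient tracking \cite{diging,quli}, momentum and multiple gossip steps, as do \cite{mudag,lilin}. The idea of paying for the tracking error with the slack in the convexity inequality is from Li and Lin \cite{lilin}. Table~\ref{tb:comp} compares the rates.

Each factor of our lower bound has a precedent in a different setting. The factor $\kappa\log(1/\epsilon)$ under PLC is due to Yue, Fang and Lin \cite{yue}, whose geometric scaling of a chain we reuse. It was multiplied by $\delta^{-1/2}$ in \cite{bai}, for linear-span methods, by splitting the chain between distant nodes as in \cite{arjevani,scaman}. The factor $1/\omega$ appears for server-based methods in \cite{huang,he}, and the product $\omega^{-1}\delta^{-1/2}$ appears in regret bounds in \cite{yanglb}. The factor $\log(\hat L/L)$ was obtained from expanders for uncompressed strongly convex problems in \cite{kkry}, as reported and extended in \cite{yk}. Hiding a chain by flat links and a random rotation follows \cite{ws,carmon}. We construct new chains and a layered network on which all these factors multiply.

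\begin{table}[t]
\centering\small
\caption{Rounds needed for accuracy $\epsilon$ with exact gradients. The first row uses the gossip step size of \cite{choco}; see Section~\ref{sec:verify}. In the third row, $\bar L\in[L,\hat L]$ is a mean-square smoothness constant and $\tilde O$ hides logarithms of $n$ and the condition number.}
\label{tb:comp}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{@{}llll@{}}\toprule
Algorithm & Rounds & Setting & Compression\\\midrule
DeLi-CoCo \cite{deli} & $O\big(\frac{\hat L}{\mu}\frac{1}{\omega\delta^2}\log^2\frac1\epsilon\big)$ & PLC & yes\\
BEER, MoTEF \cite{beer,motef} & $O\big(\frac{\hat L}{\mu}\frac{1}{\omega\delta^3}\log\frac1\epsilon\big)$ & PLC & yes\\
DGD-GT \cite{bai} & $\tilde O\big(\frac{\bar L}{\mu}\frac1{\sqrt\delta}\log\frac1\epsilon\big)$ & PLC & no\\
\textbf{This work} & $\Theta\big(\kappa\frac{\log(2\hat L/L)}{\omega\sqrt\delta}\log\frac1\epsilon\big)$ & PLC & yes\\\midrule
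Mudag \cite{mudag} & $O\big(\sqrt\kappa\frac{\log(2\kappa\hat L/L)}{\sqrt\delta}\log\frac1\epsilon\big)$ & $f$ strongly convex & no\\
\textbf{This work} & $\Theta\big(\sqrt\kappa\frac{\log(2\hat L/L)}{\omega\sqrt\delta}\log\frac1\epsilon\big)$ & same, $f_i$ convex & yes\\\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries and Background}
Local vectors are the columns of a matrix $X=[\x_1,\dots,\x_n]\in\R^{d\times n}$. We write
\[
\bar\x=X\one/n,\qquad \bar X=\bar\x\one^\top,\qquad F(X)=\sum_i f_i(\x_i),
\]
so that $\nabla F(X)=[\nabla f_1(\x_1),\dots,\nabla f_n(\x_n)]$. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|X\|_n^2:=\|X\|^2/n$. Logarithms are natural unless a base is shown.

\begin{assumption}[Mixing Matrix]\label{as:W}
$W\in[0,1]^{n\times n}$ is symmetric, $W\one=\one$, and $w_{ij}=0$ unless $i=j$ or $i,j$ are neighbors. With eigenvalues ordered by modulus, $\delta:=1-|\lambda_2(W)|>0$.
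\end{assumption}

\begin{assumption}[Smoothness]\label{as:L}
Each $\nabla f_i$ is $\hat L$-Lipschitz, and $\nabla f$ is $L$-Lipschitz with $L\le\hat L$.
\end{assumption}
One may always take for $L$ the mean of the local constants, as in \cite{deli}. That paper states smoothness as a one-sided inequality, but its proofs also use the Lipschitz form.

\begin{assumption}[Polyak-\L{}ojasiewicz Condition]\label{as:PL}
The minimum $f^*$ of $f$ is attained, and for some $0<\mu\le L$ we have $\|\nabla f(\x)\|^2\ge2\mu(f(\x)-f^*)$ for all $\x$.
\end{assumption}
Since \eqref{eq:problem} is an average rather than a sum, the PLC parameter of \cite{deli} equals $n\mu$.

\begin{assumption}[Contraction Compression]\label{as:C}
For some $\omega\in(0,1]$, every use of the compressor satisfies $\E\|\Cc(\x)-\x\|^2\le(1-\omega)\|\x\|^2$, conditionally on everything before the current round.
\end{assumption}
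On matrices, $\Cc$ acts column by column. Within a round, the randomness of different clients may be dependent. Examples are top-$k$ and random-$k$ sparsification, scaled quantization, and the operator $\mathrm{rand2}(\omega)$ of \cite{choco,deli}, which returns $\x$ with probability $\omega$ and $0$ otherwise.

\section{Compressed Decentralized Learning}
Our method, DG-Track (damped gossip with tracking), has an inner averaging procedure and an outer optimization loop.

Algorithm~\ref{alg:gossip} is the inner procedure. It acts on private values $X$ and public copies $Z$, and carries a velocity $V$. Both $X$ and $V$ are pushed by the disagreement between the public copies.

\begin{algorithm}[ht]
\caption{$\Gos(X,Z)$}\label{alg:gossip}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} number of steps $Q$, step size $\gamma$, friction $a$, $A=(I-W)/2$
\STATE $X^{(0)}=X$, $Z^{(0)}=Z$, $V^{(0)}=0$
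\FOR{$q=0,\dots,Q-1$}
\STATE $Z^{(q+1)}=Z^{(q)}+\Cc(X^{(q)}-Z^{(q)})$ \hfill (one communication round)
\STATE $V^{(q+1)}=(1-\gamma a)V^{(q)}-\gamma Z^{(q+1)}A$
\STATE $X^{(q+1)}=X^{(q)}+\gamma(1-a)V^{(q)}-\gamma Z^{(q+1)}A$
\ENDFOR
\STATE \textbf{return} $(X^{(Q)},Z^{(Q)})$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} is the outer loop. The matrix $G_t$ tracks the average gradient, and $H_t$ is its public copy. Under PLC we take $\beta=0$, so that $X_t=Y_t$. Momentum is used only under strong convexity.

\begin{algorithm}[ht]
\caption{DG-Track}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} step size $\eta$, momentum $\beta\in[0,1]$, number of iterations $T$
\STATE $X_0=Y_0=Z_0=\hat Z_0=G_{-1}=H_{-1}=0$; read $\nabla F(X_{-1})$ as $0$
\FOR{$t=0,\dots,T-1$}
\STATE $(G_t,H_t)=\Gos\big(G_{t-1}+\nabla F(X_t)-\nabla F(X_{t-1}),\,H_{t-1}\big)$
\STATE $(Y_{t+1},Z_{t+1})=\Gos\big(X_t-\eta G_t,\,\hat Z_t\big)$
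\STATE $(X_{t+1},\hat Z_{t+1})=(1+\beta)(Y_{t+1},Z_{t+1})-\beta(Y_t,Z_t)$
\ENDFOR
\STATE client $i$ outputs the column $\y_{T,i}$ of $Y_T$
\end{algorithmic}
\end{algorithm}

\begin{remark}
Line 6 extrapolates the public copies together with the iterates. The compressor therefore has to catch up only with the gradient step, and not with the momentum step, which can be much longer.
\end{remark}

\textbf{Practical Considerations.} For each public matrix $Z$, client $i$ stores column $i$ of $Z$ and of $ZW$. It updates the latter from the messages it receives and by the extrapolation in line 6. Memory is thus $O(d)$ per client, and no uncompressed message is ever sent. A run uses $T$ gradients per client and $2QT$ rounds. We have not optimized the numerical constants.

\section{Convergence Analysis}
Define
\[
R_0:=f(0)-f^*+\frac{\|\nabla F(0)\|_n^2}{\hat L},\qquad
\Err(Y):=f(\bar\y)-f^*+L\|Y-\bar Y\|_n^2 .
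\]
Averaging the smoothness inequality of $f$ at $\bar\y$ over the clients gives $\frac1n\sum_if(\y_i)-f^*\le\Err(Y)$. So $\Err$ controls the points that the clients actually hold.

\begin{theorem}\label{thm:pl}
Let Assumptions \ref{as:W}--\ref{as:C} hold, and set
\begin{equation}\label{eq:par}
\gamma=\frac{\omega}{36},\qquad a=\frac{\sqrt\delta}{3},\qquad \eta=\frac1{2L},\qquad
Q\ge Q_0:=\Big\lceil\frac{216}{\omega\sqrt\delta}\log\frac{100\hat L}{L}\Big\rceil .
\end{equation}
Then for every $T\ge1$, DG-Track with $\beta=0$ satisfies
\[
\E\,\Err(Y_T)\le\Big(1-\frac1{2\kappa}\Big)^TR_0 .
\]
\end{theorem}

For the converse, a \emph{protocol} with $\tau$ rounds and query budget $B$ is any procedure of the following form. Before each round, and after the last, client $i$ evaluates $(f_i,\nabla f_i)$ at up to $B$ adaptively chosen points. In each round it sends vectors of its choice to its neighbors through the compressor. At the end it outputs a point $\x_i$. Each choice is an arbitrary measurable function of what the client has seen and of a shared random seed. The protocol may depend on $W$, $d$, the law of the compressor and all problem parameters.

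\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,C_0>0$ with the following property. Let
\[
\hat L\ge L\ge C_0\mu>0,\quad 0<\delta\le\tfrac1{144},\quad 0<\omega\le1,\quad R\ge C_0\epsilon>0,\quad B\in\mathbb N .
\]
Then there are a network with spectral gap $\delta$, a dimension $d$ and a compressor satisfying Assumption~\ref{as:C} such that every protocol with query budget $B$ and
\begin{equation}\label{eq:lower}
\tau\le c_0\,\kappa\,\frac{\log(2\hat L/L)}{\omega\sqrt\delta}\,\log\frac R\epsilon
\end{equation}
rounds fails on some instance satisfying Assumptions \ref{as:L} and \ref{as:PL} with $R_0\le R$. Here failure means that $\min_if(\x_i)-f^*\ge4\epsilon$ with probability at least $1/2$.
\end{theorem}

\subsection{Discussion}
Taking $Q=Q_0$ and $T=\lceil2\kappa\log(R/\epsilon)\rceil$ in Theorem~\ref{thm:pl} gives the following.

\begin{corollary}\label{cor}
In the parameter range of Theorem~\ref{thm:lower}, consider protocols whose query budget does not depend on $d$. The optimal worst-case number of rounds needed to guarantee $\frac1n\sum_i\E f(\x_i)-f^*\le\epsilon$ whenever $R_0\le R$ is
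\[
\Theta\Big(\kappa\,\frac{\log(2\hat L/L)}{\omega\sqrt\delta}\,\log\frac R\epsilon\Big),
\]
and DG-Track attains it.
\end{corollary}

\textbf{1. Comparison to DeLi-CoCo and BEER.} The floor in \cite{deli} is proportional to $\Delta^2=\max_{\x^*\in\mathcal X^*}\sum_i\|\nabla f_i(\x^*)\|^2$, where $\mathcal X^*$ is the set of minimizers. Theorem~\ref{thm:pl} has no floor for any $\Delta$. Since $L\log(2\hat L/L)\le\hat L$, our round count improves that of BEER by a factor of order at least $\delta^{-5/2}$. Our gradient count has the order of centralized gradient descent.

The error in \cite{deli} is measured by $F(Y)/n-f^*$ in our normalization. By smoothness this is at most
\[
f(\bar\y)-f^*+\Big(\frac{\Delta}{\sqrt n}+\hat L\,\mathrm{dist}(\bar\y,\mathcal X^*)\Big)\|Y-\bar Y\|_n+\frac{\hat L}2\|Y-\bar Y\|_n^2 .
\]
PLC implies $\mathrm{dist}(\bar\y,\mathcal X^*)^2\le2(f(\bar\y)-f^*)/\mu$ \cite{karimi}. Using that measure therefore changes our upper bound only by a constant factor and inside the last logarithm.

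\textbf{2. Effect of Compression.} Compression enters the upper bounds only through the following estimate. Put
\[
\Psi(X,Z):=\|X-\bar X\|_n^2+\|X-Z\|_n^2 .
\]
\begin{proposition}\label{prop:gossip}
Let Assumptions \ref{as:W} and \ref{as:C} hold, with $\gamma,a$ as in \eqref{eq:par}. For every $Q\ge0$, the output $(X',Z')=\Gos(X,Z)$ satisfies $\bar X'=\bar X$ and
\[
\E\,\Psi(X',Z')\le8\Big(1-\frac{\omega\sqrt\delta}{108}\Big)^Q\Psi(X,Z).
\]
\end{proposition}

\textbf{3. Fixed Communication Budget.} The condition on $Q$ in \eqref{eq:par} is a condition on the product $Q\omega$, and Theorem~\ref{thm:lower} shows that the factor $1/\omega$ is necessary. Exchanging precision for more steps is thus neutral in the worst case. The benefit of multiple steps is that the step size and the gradient count no longer depend on the network or the compressor.

\textbf{4. Scope of the Lower Bound.} The hard compressor is $\mathrm{rand2}(\omega)$, with one coin per round for each layer of a layered network. If $\hat L<2L$, the network is a path and the clients' coins are independent. The bound is a worst case over networks, compressors and dimensions. It does not exclude faster methods for a particular compressor or graph.

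\textbf{5. Results under Strong Convexity.} The same $Q_0$ supports acceleration.
\begin{theorem}\label{thm:sc}
Replace Assumption~\ref{as:PL} by the requirement that each $f_i$ is convex and $f$ is $\mu$-strongly convex.

(i) With the parameters \eqref{eq:par}, $\alpha=1/(2\sqrt\kappa)$ and $\beta=(1-\alpha)/(1+\alpha)$, DG-Track satisfies
\[
\E\,\Err(Y_T)\le\frac32\Big(1-\frac1{2\sqrt\kappa}\Big)^TR_0 .
\]

(ii) Theorem~\ref{thm:lower} holds for this class with $\sqrt\kappa$ in place of $\kappa$ in \eqref{eq:lower}.
\end{theorem}
No $f_i$ needs to be strongly convex. Mudag also allows nonconvex $f_i$, and for that larger class we do not remove its $\log\kappa$ term.

\subsection{Proof Outline}
\textit{Gossip.} Along an eigenvector of $A$ with eigenvalue $\lambda$, Algorithm~\ref{alg:gossip} is an oscillator with friction $a+\lambda$. We weight its energy by $1/\lambda$. The friction $a$ gives the rate. The energy removed by the friction $\lambda$ bounds the squared movement of $X$, which is the only source of new compression error.

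\textit{Optimization.} The averages follow an inexact gradient or Nesterov method. The disagreement is driven by two quantities that appear with negative signs in the descent inequality. A contraction factor of order $(L/\hat L)^2$ per call is enough to absorb it.

\textit{Lower bound.} Two distant groups of clients hold the odd and the even links of a randomly rotated chain. Each new link requires a trip between the groups, and each hop takes $1/\omega$ rounds on average.

\section{Verifying the Theory}\label{sec:verify}
We report no experiments, but one consistency check is needed. Theorem~1 of \cite{deli}, in the November 2020 version, allows $Q$ of order $\omega^{-1/2}$. This appears to beat the factor $1/\omega$ in Theorem~\ref{thm:lower}. The following example shows that the statement in \cite{deli} fails for small $\omega$.

Take $n=2$, $d=1$, $W=\frac12\one\one^\top$, independent $\mathrm{rand2}(\omega)$ compressors, and
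\[
f_1(x)=\tfrac12(x-1)^2,\qquad f_2(x)=\tfrac1{20}(1+\cos\pi x).
\]
Both functions are nonnegative and $1$-smooth, and both vanish at $x=1$. Their sum is $\frac12$-strongly convex. Hence $\Delta=0$, and the cited theorem asserts $\E F(X_T)=O((3/4)^T)$ for some $Q=O(\omega^{-1/2})$.

With probability $(1-\omega)^{2QT}$, every message is dropped. On this event the second client of DeLi-CoCo stays at the critical point $0$ of $f_2$. Therefore $\E F(X_T)\ge\frac1{10}(1-\omega)^{2QT}$. For small $\omega$ we have $(1-\omega)^{2Q}>3/4$, which contradicts the assertion as $T\to\infty$.

The factor $\sqrt\omega$ originates in Lemma~3 of \cite{deli}, which modifies the step size of \cite{choco}. Table~\ref{tb:comp} therefore lists DeLi-CoCo with the unmodified step size. The example does not bear on the experiments in \cite{deli}.

\section{Conclusion}
We found the worst-case round complexity of compressed decentralized optimization up to absolute constants, under PLC and for convex local objectives with a strongly convex average. Stochastic gradients and time-varying networks are natural next cases. It also remains open whether Theorem~\ref{thm:sc}(i) holds for nonconvex local objectives.

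\section*{A. Proofs}
Throughout, $\xi:=\hat L/L\ge1$.

\subsection*{A.1. Proof of Proposition~\ref{prop:gossip}}
Since $A\one=0$ and $V^{(0)}=0$, induction gives $V^{(q)}\one=0$ and $X^{(q)}\one=X\one$. So the average is preserved.

Consider one step $(X,Z,V)\mapsto(X^+,Z^+,V^+)$ and condition on the past. Put $Y=X-V$, $E=Z^+-X$ and $H=\|X-Z\|^2$. Then $\E\|E\|^2\le(1-\omega)H$, and
\[
Y^+=Y+\gamma V,\qquad V^+=(1-\gamma a)V-\gamma(Y+V+E)A .
\]
Fix an orthonormal eigenbasis of $A$ on $\one^\perp$. A \emph{mode} is a row index together with a basis vector, whose eigenvalue $\lambda$ lies in $[\delta/2,1]$. Let $x,y,v,e$ be the coordinates of $X,Y,V,E$ in a mode, and let $b=a+\lambda$. Then
\[
x=y+v,\qquad y^+=y+\gamma v,\qquad v^+=v-\gamma(bv+\lambda y+\lambda e).
\]
We have $a\le\sqrt\lambda/2$, so $0<b\le\frac32\sqrt\lambda$. The polynomial $r^2+br+\lambda$ therefore has complex conjugate roots $r,\bar r$. Define $w=(v-ry)/\sqrt\lambda$. From $r+\bar r=-b$ and $r\bar r=\lambda$ we get
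\begin{equation}\label{eq:w}
\lambda|w|^2=v^2+bvy+\lambda y^2\ge\tfrac14(v^2+\lambda y^2),\qquad
w^+=(1+\gamma\bar r)w-\gamma\sqrt\lambda\,e .
\end{equation}
Moreover $|1+\gamma\bar r|^2=1-\gamma b+\gamma^2\lambda\le1-\gamma a-\frac34\gamma\lambda$. Young's inequality with parameter $\gamma\lambda/2$ gives
\[
|w^+|^2\le\Big(1-\gamma a-\frac{\gamma\lambda}4\Big)|w|^2+3\gamma e^2 .
\]
Next, $x^+-x=\gamma((1-b)v-\lambda y-\lambda e)$. Since $|1-b|\le1$, \eqref{eq:w} gives $((1-b)v-\lambda y)^2\le8\lambda|w|^2$. By Cauchy--Schwarz,
\[
(x^+-x)^2\le9\gamma^2(\lambda|w|^2+e^2).
\]
Let $P=\sum|w|^2$ and $D=\sum\lambda|w|^2$, summed over all modes. As $(X^+-X)\one=0$, summing the last two displays yields
\begin{equation}\label{eq:P}
\E P^+\le(1-\gamma a)P-\frac\gamma4D+3\gamma H,\qquad
\E\|X^+-X\|^2\le9\gamma^2(D+H).
\end{equation}
Now $X^+-Z^+=(X^+-X)-E$ and $\omega=36\gamma$. Hence
\[
\E H^+\le\Big(1+\frac\omega2\Big)(1-\omega)H+\frac3\omega\cdot9\gamma^2(D+H)
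\le(1-17\gamma)H+\frac{3\gamma}4D .
\]
Add one third of this to the first inequality of \eqref{eq:P}. The terms in $D$ cancel, leaving
\[
\E\big[P^++\tfrac13H^+\big]\le(1-\gamma a)P+\tfrac13(1-8\gamma)H\le(1-\gamma a)\big(P+\tfrac13H\big).
\]
Initially $v=0$, so $|w|^2=x^2$ and $P+H/3\le n\Psi$. At every step $x^2\le2(y^2+v^2/\lambda)\le8|w|^2$, so $n\Psi\le8(P+H/3)$. Since $\gamma a=\omega\sqrt\delta/108$, the proposition follows. \qed

\subsection*{A.2. Proof of Convergence Under PLC}
Gossip preserves averages, so for every $\beta$,
\begin{equation}\label{eq:avg}
\bar\g_t=\frac1n\sum_i\nabla f_i(\x_{t,i}),\qquad
\bar\y_{t+1}=\bar\x_t-\eta\bar\g_t,\qquad
\bar\x_{t+1}=\bar\y_{t+1}+\beta(\bar\y_{t+1}-\bar\y_t).
\end{equation}
In particular,
\begin{equation}\label{eq:bias}
\|\bar\g_t-\nabla f(\bar\x_t)\|\le\hat L\|X_t-\bar X_t\|_n .
\end{equation}
Define
\begin{gather*}
e^x_t=\E\Psi(X_t,\hat Z_t),\qquad e^y_t=\E\Psi(Y_t,Z_t),\qquad e^g_t=\eta^2\E\Psi(G_t,H_t),\\
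s_t=\eta^2\E\|\bar\g_t\|^2,\qquad p_t=\eta^2\E\|\nabla F(X_t)-\nabla F(\bar Y_t)\|_n^2 .
\end{gather*}
The next lemma reduces both upper bounds to one inequality about the averages.

\begin{lemma}\label{lem:absorb}
Let Assumptions \ref{as:W}, \ref{as:L} and \ref{as:C} hold, with the parameters \eqref{eq:par} and any $\beta\in[0,1]$. Let $0<\alpha\le1/2$. Suppose that real numbers $\Lambda_t\ge\E f(\bar\y_t)-f^*$ satisfy
\begin{equation}\label{eq:descent}
\Lambda_{t+1}\le(1-\alpha)\Lambda_t+L\Big(2\xi^2e^x_t-\frac{s_t}4-\frac{p_t}\xi\Big),\qquad 0\le t<T.
\end{equation}
Then $\E\,\Err(Y_T)\le(1-\alpha)^T\big(\Lambda_0+\|\nabla F(0)\|_n^2/\hat L\big)$.
\end{lemma}
\begin{proof}
The function $\sqrt\Psi$ is a seminorm on pairs, and $\Psi(U,0)\le2\|U\|_n^2$. Thus $\Psi(X+U,Z)\le3(\Psi(X,Z)+\|U\|_n^2)$. By \eqref{eq:par}, $(1-\omega\sqrt\delta/108)^Q\le(100\xi)^{-2}$. Proposition~\ref{prop:gossip} therefore gives, conditionally on the past,
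\begin{equation}\label{eq:theta}
\E\,\Psi(\Gos(X+U,Z))\le\theta\big(\Psi(X,Z)+\|U\|_n^2\big),\qquad\theta:=\frac1{400\xi^2}.
\end{equation}
Put $m_t=e^x_t+e^g_t+s_t$ and $m_{-1}=m_{-2}=0$. Note that $e^x_0=e^y_0=0$ and $\eta^2\E\|G_t\|_n^2\le e^g_t+s_t$. Applying \eqref{eq:theta} to line 5 of Algorithm~\ref{alg:main} gives
\[
e^y_{t+1}\le\theta m_t .
\]
Line 6 and the triangle inequality for $\sqrt\Psi$ give, for $t\ge1$,
\[
e^x_t\le6e^y_t+3e^y_{t-1}\le\theta(6m_{t-1}+3m_{t-2}).
\]
By \eqref{eq:avg} and orthogonality, $\E\|\bar Y_t-X_{t-1}\|_n^2\le e^x_{t-1}+s_{t-1}$ for $t\ge1$. Inserting $\nabla F(\bar Y_t)$ and using $\eta\hat L=\xi/2$, we obtain
\[
\eta^2\E\|\nabla F(X_t)-\nabla F(X_{t-1})\|_n^2\le2p_t+\frac{\xi^2}2(e^x_{t-1}+s_{t-1}).
\]
Applying \eqref{eq:theta} to line 4 now gives
\[
e^g_t\le\theta(2p_t+\xi^2m_{t-1})\quad(t\ge1),\qquad e^g_0\le\theta\eta^2\|\nabla F(0)\|_n^2 .
\]

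For a nonnegative sequence $z$, let $\Sigma(z)=\sum_{t=0}^{T-1}(1-\alpha)^{-t-1}z_t$. Consecutive weights have ratio at most $2$, so
\[
\Sigma(e^x)\le24\theta\,\Sigma(m),\qquad
\Sigma(e^g)\le2e^g_0+2\theta\,\Sigma(p)+2\theta\xi^2\,\Sigma(m).
\]
Since $26\theta\xi^2\le1/2$, it follows that $\Sigma(m)\le2\Sigma(s)+4\theta\Sigma(p)+4e^g_0$. Also $(1-\alpha)^{-T}e^y_T\le\theta\Sigma(m)$. Therefore
\[
2\xi^2\Sigma(e^x)+(1-\alpha)^{-T}e^y_T\le49\theta\xi^2\Sigma(m)\le\frac{\Sigma(m)}8
\le\frac{\Sigma(s)}4+\frac{\Sigma(p)}\xi+\frac{e^g_0}2 .
\]
Multiply \eqref{eq:descent} by $(1-\alpha)^{-t-1}$, sum over $t$, and use the last display. This gives
\[
(1-\alpha)^{-T}(\Lambda_T+Le^y_T)\le\Lambda_0+\frac L2e^g_0\le\Lambda_0+\frac{\|\nabla F(0)\|_n^2}{\hat L}.
\]
Finally, $\E\,\Err(Y_T)\le\Lambda_T+Le^y_T$.
\end{proof}

\subsubsection*{A.2.1 Proof of Theorem~\ref{thm:pl}}
Here $X_t=Y_t$. Smoothness of $f$, \eqref{eq:avg} and $L\eta=1/2$ give
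\[
f(\bar\x_{t+1})\le f(\bar\x_t)-\frac\eta2\|\nabla f(\bar\x_t)\|^2-\frac\eta4\|\bar\g_t\|^2+\frac\eta2\|\bar\g_t-\nabla f(\bar\x_t)\|^2 .
\]
Take $\Lambda_t=\E f(\bar\x_t)-f^*$ and $\alpha=\eta\mu=1/(2\kappa)$. By PLC and \eqref{eq:bias},
\[
\Lambda_{t+1}\le(1-\alpha)\Lambda_t-\frac L2s_t+\frac{L\xi^2}4e^x_t .
\]
Since $\bar Y_t=\bar X_t$, we have $p_t\le\xi^2e^x_t/4$. So \eqref{eq:descent} holds, and Lemma~\ref{lem:absorb} proves the theorem. \qed

\subsection*{A.3. Proof of Convergence Under Strong Convexity}
Fix $t$, write $e=\|X_t-\bar X_t\|_n^2$, and define the affine function
\[
\ell(\vv)=\frac1n\sum_i\big[f_i(\x_{t,i})+\langle\nabla f_i(\x_{t,i}),\vv-\x_{t,i}\rangle\big],
\]
whose gradient is $\bar\g_t$.

\begin{lemma}\label{lem:model}
Under the hypotheses of Theorem~\ref{thm:sc}, for all $\vv\in\R^d$,
\begin{align}
\ell(\vv)&\le f(\vv)-\frac1{2\hat L}\|\nabla F(\vv\one^\top)-\nabla F(X_t)\|_n^2,\label{eq:m1}\\
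\ell(\bar\x_t)&\ge f(\bar\x_t)-\frac{\hat L}2e,\label{eq:m2}\\
\ell(\vv)&\le f(\vv)-\frac\mu4\|\vv-\bar\x_t\|^2+\frac{\hat L}2e.\label{eq:m3}
\end{align}
\end{lemma}
\begin{proof}
A convex function $h$ with $\hat L$-Lipschitz gradient satisfies \cite[Theorem 2.1.5]{nesterov}
\[
\frac1{2\hat L}\|\nabla h(\vv)-\nabla h(\x)\|^2\le h(\vv)-h(\x)-\langle\nabla h(\x),\vv-\x\rangle\le\frac{\hat L}2\|\vv-\x\|^2 .
\]
Averaging over the clients gives \eqref{eq:m1} and \eqref{eq:m2}. By \eqref{eq:m1} and strong convexity,
\[
\ell(\vv)+\ell(\bar\x_t)=2\ell\Big(\frac{\vv+\bar\x_t}2\Big)\le2f\Big(\frac{\vv+\bar\x_t}2\Big)\le f(\vv)+f(\bar\x_t)-\frac\mu4\|\vv-\bar\x_t\|^2 .
\]
Together with \eqref{eq:m2}, this gives \eqref{eq:m3}.
\end{proof}

\subsubsection*{A.3.1 Proof of Theorem~\ref{thm:sc}(i)}
Let $\x^*$ be the minimizer and $\uu_t=\bar\x_t+(\bar\x_t-\bar\y_t)/\alpha$. From \eqref{eq:avg} and the value of $\beta$,
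\[
(1-\alpha)\uu_t+\alpha\bar\x_t=\frac{\bar\x_t-(1-\alpha)\bar\y_t}\alpha,\qquad
\uu_{t+1}=(1-\alpha)\uu_t+\alpha\bar\x_t-\frac\eta\alpha\bar\g_t .
\]
Note that $\mu/4=\alpha^2/(2\eta)$. Expanding the square and using convexity of $\|\cdot\|^2$,
\begin{align*}
\frac\mu4\|\uu_{t+1}-\x^*\|^2\le{}&(1-\alpha)\frac\mu4\|\uu_t-\x^*\|^2+\alpha\frac\mu4\|\bar\x_t-\x^*\|^2+\frac\eta2\|\bar\g_t\|^2\\
&+(1-\alpha)\ell(\bar\y_t)+\alpha\ell(\x^*)-\ell(\bar\x_t).
\end{align*}
Bound the last three terms by \eqref{eq:m1}, \eqref{eq:m3} and \eqref{eq:m2}, in that order. Since $\alpha\le1/2$,
\begin{align*}
\frac\mu4\|\uu_{t+1}-\x^*\|^2\le{}&(1-\alpha)\Big[f(\bar\y_t)+\frac\mu4\|\uu_t-\x^*\|^2\Big]+\alpha f^*-f(\bar\x_t)\\
&+\frac\eta2\|\bar\g_t\|^2-\frac1{4\hat L}\|\nabla F(\bar Y_t)-\nabla F(X_t)\|_n^2+\hat Le .
\end{align*}
Smoothness of $f$, Young's inequality and \eqref{eq:bias} give
\[
f(\bar\y_{t+1})\le f(\bar\x_t)-\frac{3\eta}4\|\bar\g_t\|^2+\eta\langle\bar\g_t-\nabla f(\bar\x_t),\bar\g_t\rangle
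\le f(\bar\x_t)-\frac{5\eta}8\|\bar\g_t\|^2+L\xi^2e .
\]
Add the last two displays and take expectations. Since $\frac1{8\eta}=\frac L4$, $\frac1{4\hat L\eta^2}=\frac L\xi$ and $\hat L\le L\xi^2$, we obtain \eqref{eq:descent} for
\[
\Lambda_t=\E\Big[f(\bar\y_t)-f^*+\frac\mu4\|\uu_t-\x^*\|^2\Big].
\]
Strong convexity and $\uu_0=0$ give $\Lambda_0\le\frac32(f(0)-f^*)$. Lemma~\ref{lem:absorb} completes the proof. \qed

\subsection*{A.4. Proof of the Lower Bounds}
We construct the network and the objectives, and then bound how fast information spreads.

\begin{lemma}\label{lem:graph}
For $\xi\ge1$ and $0<\delta\le1/144$ there is a mixing matrix with spectral gap $\delta$ whose graph is a sequence of layers, with edges only between consecutive layers. An initial block of layers $\mathcal A$ and a final block $\mathcal B$ satisfy
\[
\frac n{|\mathcal A|},\ \frac n{|\mathcal B|}\le3\xi,\qquad
D:=\mathrm{dist}(\mathcal A,\mathcal B)\ge\frac{\log_2(2\xi)}{48\sqrt\delta}.
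\]
If $\xi<2$, the graph is a path.
\end{lemma}
\begin{proof}
Let $s=\lfloor1/(12\sqrt\delta)\rfloor\ge1/(24\sqrt\delta)$ and $p=\lfloor\log_2\xi\rfloor$. Take $p+3$ consecutive groups of $s$ layers each. The layers in these groups have $1,1,2^0,2^1,\dots,2^p$ nodes, respectively. Let $\mathcal A$ and $\mathcal B$ be the first and last groups. Then $n=s(2^{p+1}+1)$ and $D=(p+1)s+1$, which gives the stated bounds.

Let $n_l$ be the size of layer $l$. Join every node of layer $l$ to every node of layer $l+1$ with weight $1/(4n_{l+1})$, and fill in the diagonal to get a symmetric stochastic matrix $W'$. Its diagonal entries lie in $[1/2,7/8]$, so $W'\succeq0$. A vector that is supported on one layer and sums to zero is an eigenvector with eigenvalue at most $7/8$.

It remains to consider $\vv\perp\one$ that is constant on layers. Let $y_l$ be its value on layer $l$ minus its value on the last layer. Put
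\[
S=\sum_ln_ly_l^2\ge\|\vv\|^2,\qquad
\mathcal E=\vv^\top(I-W')\vv=\frac14\sum_ln_l(y_l-y_{l+1})^2 ,
\]
where sums involving $y_{l+1}$ omit the last layer. We have $n_1+\dots+n_l\le3sn_l$ and $n_l\le n_{l+1}$. Summation by parts and Cauchy--Schwarz give
\[
S=\sum_l(n_1+\dots+n_l)(y_l^2-y_{l+1}^2)\le3s\sum_ln_l|y_l-y_{l+1}|(|y_l|+|y_{l+1}|)\le12s\sqrt{\mathcal ES}.
\]
So $W'$ has gap $\delta'\ge1/(144s^2)\ge\delta$. Take $W=I-(\delta/\delta')(I-W')$.
\end{proof}

Given an orthonormal frame $\uu_1,\dots,\uu_m\in\R^d$ and $\sigma>0$, call $\x$ \emph{$k$-blind} if $|\langle\uu_j,\x\rangle|\le\sigma\|\x\|$ for all $k<j\le m$. This property is invariant under scaling of $\x$.

\begin{lemma}\label{lem:chain}
There is an absolute constant $C_1\ge1$ with the following property. Fix integers $N\ge2$ and $K\ge1$, a number $M\ge1$, and one of the two cases in (e). There are $m>K$, $\sigma,\Gamma>0$ and $\nu\in(0,1]$ such that, for every $d>m$ and every frame, there are functions $\ell_1,\dots,\ell_m$ (the links) for which
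\[
P_{\rm o}=\sum_{j\text{ odd}}\ell_j,\qquad P_{\rm e}=\sum_{j\text{ even}}\ell_j,\qquad h=\frac\nu2\|\cdot\|^2+P_{\rm o}+P_{\rm e}
\]
satisfy the following, where $h^*=\min h$.
\begin{enumerate}
\item[(a)] $\ell_j$ depends on the frame only through $\uu_1,\dots,\uu_j$. For $j\ge2$, some function $\ell_j^0$ that does not depend on the frame has the same value and gradient as $\ell_j$ at every $(j-2)$-blind point.
\item[(b)] $\nabla P_{\rm o}$ and $\nabla P_{\rm e}$ are $C_1$-Lipschitz.
\item[(c)] $h(0)-h^*\le C_1\Gamma$, $\|\nabla P_{\rm o}(0)\|^2\le C_1\Gamma$ and $\nabla P_{\rm e}(0)=0$.
\item[(d)] $h(\x)-h^*\ge16^{-K/N}\Gamma/C_1$ at every $K$-blind point $\x$.
\item[(e)] \emph{PLC case:} $h$ satisfies PLC with parameter $1/(C_1N)$.

\emph{Convex case:} $h$ is $1/(C_1N^2)$-strongly convex, and $\frac\nu2\|\cdot\|^2+tP$ is convex for $P\in\{P_{\rm o},P_{\rm e}\}$ and $0\le t\le M$.
\end{enumerate}
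\end{lemma}
\begin{proof}
Below, $C$ denotes absolute constants. Let $b_j=(1-1/N)^{j-1}$, $\x^\circ=\sum_{j\le m}b_j\uu_j$ and $S=(N\,16^{-K/N-1})^{1/2}$. We always take $m\ge K+N$. Since $(1-1/N)^N\ge1/4$,
\begin{equation}\label{eq:tails}
\sum_{i\ge j}b_i^2\le Nb_j^2,\qquad\|\x^\circ\|\le\sqrt N,\qquad\sum_{j=K+1}^mb_j^2\ge S^2 .
\end{equation}

\emph{PLC case.} Take $m=K+N$, $\nu=1$ and $\Gamma=N$. Fix a nonincreasing $C^\infty$ function $\phi$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1/2,\infty)$. Let $\chi(s)=(1+s)\phi(|s|)$. This function is smooth and compactly supported, takes values in $[0,2]$, and equals $1+s$ for $|s|\le1/4$. With $s_0=1$, $s_j=\langle\uu_j,\x\rangle/b_j$ and a radius $r\ge\sqrt N$, set
\[
\pi_j(\x)=b_j^2\big[\phi(s_{j-1})\chi(s_j)-s_j\big],\qquad
\zeta(\x)=\phi\Big(\frac{\|\x\|}{4r}\Big),\qquad\ell_j=\zeta\pi_j .
\]
The cutoff $\zeta$ equals $1$ for $\|\x\|\le r$ and $0$ for $\|\x\|\ge2r$.

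Let $\pi$ be the sum of any subset of the $\pi_j$. Its derivative along $\uu_j$ is at most $Cb_j$ in absolute value, and its Hessian in the frame is tridiagonal with bounded entries. Hence $\|\nabla\pi\|\le C\sqrt N$ and $\|\nabla^2\pi\|_{\rm op}\le C$. For $\|\x\|\le2r$ we also have $|\pi|\le\sqrt N\|\x\|+2N\le4r\sqrt N$. Since $\|\nabla\zeta\|\le C/r$ and $\|\nabla^2\zeta\|_{\rm op}\le C/r^2$, the product rule gives
\begin{equation}\label{eq:cut}
\|\nabla(\zeta\pi)\|\le C_2\sqrt N,\qquad\|\nabla^2(\zeta\pi)\|_{\rm op}\le C_2
\end{equation}
everywhere, with an absolute constant $C_2\ge1$ that does not depend on $r$. This proves (b). Now fix $r=2C_2\sqrt N$ and $\sigma=b_m/(8r)$.

If $\x$ is $(j-2)$-blind and $\|\x\|\le2r$, then $|s_{j-1}|,|s_j|\le1/4$. So $\pi_j(\x)=b_j^2$ and $\nabla\pi_j(\x)=0$. Outside this ball $\zeta$ vanishes. Thus (a) holds with $\ell_j^0=b_j^2\zeta$.

Put $g=\sum_jb_j^2\phi(s_{j-1})\chi(s_j)\in[0,2N]$. Then
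\begin{equation}\label{eq:gap}
h(\x)+\tfrac12\|\x^\circ\|^2=\tfrac12\|\x-\zeta\x^\circ\|^2+\tfrac12(1-\zeta^2)\|\x^\circ\|^2+\zeta g .
\end{equation}
The right side is nonnegative and vanishes at $\x^\circ$, so it equals $h(\x)-h^*$. At $0$ it is at most $3N$. Also $\nabla\ell_1(0)=-\uu_1$ and $\nabla\ell_j(0)=0$ for $j\ge2$. This proves (c).

Suppose $\|\x\|\ge r$. Then $\sqrt N\le\|\x\|/2$, and \eqref{eq:cut} gives $\|\nabla h\|\ge\|\x\|/2$. By \eqref{eq:gap},
\[
N/2\le\|\x\|^2/8\le h-h^*\le2\|\x\|^2\le8\|\nabla h\|^2 .
\]
So (d) and (e) hold at such points.

Suppose $\|\x\|<r$. Then $h-h^*=\frac12\|\x-\x^\circ\|^2+g$ and $\nabla h=\x-\x^\circ+\nabla g$. If $\x$ is $K$-blind, then $|s_j|\le1/4$ for $j>K$. By \eqref{eq:tails}, $h-h^*\ge\frac9{32}S^2$, which proves (d).

For (e), if every $s_j\ge1/2$, then $g$ and $\nabla g$ vanish and $h-h^*=\frac12\|\nabla h\|^2$. Otherwise let $j$ be the first index with $s_j<1/2$. The terms of $g$ with index at most $j$ vanish at $\x$, together with their gradients. By \eqref{eq:tails}, $g+\|\nabla g\|^2\le CNb_j^2$. Since $\phi'\le0\le\chi$,
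\[
\langle\nabla h,\uu_j\rangle=b_j(s_j-1)+\frac{b_{j+1}^2}{b_j}\phi'(s_j)\chi(s_{j+1})\le-\frac{b_j}2,
\]
where the second term is absent if $j=m$. Thus $b_j\le2\|\nabla h\|$, and
\[
h-h^*\le\|\nabla h\|^2+\|\nabla g\|^2+g\le CN\|\nabla h\|^2 .
\]

\emph{Convex case.} Take $\nu=1/(N(N-1))$ and $\Gamma=1/N$. With $\psi(\x)=\sqrt{1+\|\x\|^2}$, set
\[
\ell_1(\x)=-\frac{\langle\uu_1,\x\rangle}{N-1},\qquad
\ell_j(\x)=\frac12\Big(|\langle\uu_j-\uu_{j-1},\x\rangle|-2\sigma\psi(\x)\Big)_+^2\quad(j\ge2).
\]
Then (a) holds with $\ell_j^0=0$. We require $\sigma\le\nu/(16mM)$ and fix $m$ and $\sigma$ below.

Each link has a locally Lipschitz gradient, so it suffices to bound Hessians almost everywhere. For $j\ge2$ let $\varphi_j$ be the expression in parentheses, whose zero set is null. Where $\varphi_j<0$ the Hessian of $\ell_j$ is zero. Where $\varphi_j>0$ it is
\[
\nabla\varphi_j\nabla\varphi_j^\top-2\sigma\varphi_j\nabla^2\psi .
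\]
The second term has operator norm at most $4\sigma$, because $\varphi_j\le2\psi$ and $0\preceq\nabla^2\psi\preceq I/\psi$. For indices of one parity, the vectors $\uu_j-\uu_{j-1}$ are orthogonal with squared norm $2$. Since $\|\nabla\psi\|\le1$, the first terms sum to at most $(4+8m\sigma^2)I$. Hence, almost everywhere,
\[
-\frac\nu{4M}I\preceq\nabla^2P\preceq5I,\qquad P\in\{P_{\rm o},P_{\rm e}\}.
\]
This proves (b) and (e), and shows that $h$ is $\nu/2$-strongly convex. Let $\x^*$ be its minimizer.

At $\sigma=0$ the function $h$ is quadratic, and direct substitution gives $\nabla h(\x^\circ)=-b_m\uu_m/N$. The norm $\|\nabla h(\x^\circ)\|$ is continuous in $\sigma$ and does not depend on the frame or on $d$. We may therefore choose $m$ large, and then $\sigma>0$ small, so that
\[
\|\x^*-\x^\circ\|\le\frac2\nu\|\nabla h(\x^\circ)\|\le\min\{1,S/4\},\qquad2\sigma\sqrt{mN}\le S/2 .
\]
Only $\ell_1$ has a nonzero gradient at $0$. By convexity, $h(0)-h^*\le\langle\uu_1,\x^*\rangle/(N-1)\le4/N$. This proves (c).

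Finally let $\x$ be $K$-blind, and suppose $\|\x-\x^\circ\|<S/2$. Then $\|\x\|\le2\sqrt N$. Projecting onto the span of $\uu_{K+1},\dots,\uu_m$ gives $\|\x-\x^\circ\|\ge S-2\sigma\sqrt{mN}\ge S/2$, a contradiction. Hence $\|\x-\x^*\|\ge S/4$, and $h(\x)-h^*\ge\nu S^2/64$. This proves (d).
\end{proof}

Use the network of Lemma~\ref{lem:graph} and the links of Lemma~\ref{lem:chain} with $M=3\xi$. Give client $i$ the function
\begin{equation}\label{eq:hi}
h_i=\frac\nu2\|\cdot\|^2+\frac n{|\mathcal A|}1_{\{i\in\mathcal A\}}P_{\rm o}+\frac n{|\mathcal B|}1_{\{i\in\mathcal B\}}P_{\rm e}.
\end{equation}
The average of these functions is $h$. In every round, each layer tosses an independent coin with success probability $\omega$. Messages sent from that layer are delivered intact on success and replaced by $0$ otherwise. This compressor satisfies Assumption~\ref{as:C}.

\begin{lemma}\label{lem:flow}
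Fix $B$ and let $d$ be sufficiently large. For every protocol with query budget $B$ and $\tau\le KD/(4\omega)$ rounds, there is a frame such that, on the instance \eqref{eq:hi}, all outputs are $K$-blind with probability at least $1/2$.
\end{lemma}
\begin{proof}
Draw the frame uniformly, independently of the coins and the seed. Let phase $t\in\{0,\dots,\tau\}$ be the local computation after $t$ rounds. By adding dummy queries, assume that each client makes exactly $B$ queries in each phase.

\emph{Levels.} Place a token on the last layer of $\mathcal A$, facing $\mathcal B$. In each round it advances one layer if the coin of its current layer succeeds. It turns around on arriving at the first layer of $\mathcal B$ or the last layer of $\mathcal A$. Let $J_t$ be its number of moves in $t$ rounds, and let $K_t=1+\lfloor J_t/D\rfloor$. Define the level $k_i(t)$ to be $K_t-1$ if client $i$ is strictly ahead of the token, and $K_t$ otherwise. Levels depend only on the coins and have three properties.
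\begin{enumerate}
\item[(1)] They are nondecreasing in $t$. Between turns, the set ahead of the token shrinks. At a turn, every new level is at least $K_{t-1}$.
\item[(2)] They are odd on $\mathcal A$ and even on $\mathcal B$. When $K_t$ is odd, all of $\mathcal B$ and none of $\mathcal A$ is strictly ahead of the token. When $K_t$ is even, the reverse holds.
\item[(3)] If a message from $i'$ is delivered to $i$ in round $t$, then $k_i(t)\ge k_{i'}(t-1)$. This follows from (1) unless $i'$ was in the token's layer and $i$ in the next one. In that case the token moves to the layer of $i$.
\end{enumerate}
Since $\E J_\tau=\omega\tau\le KD/4$, Markov's inequality shows that $K_\tau\le K$ with probability at least $3/4$.

\emph{An auxiliary run.} Run the protocol with the same coins and seed, but in phase $t$ replace each link $\ell_j$ of client $i$ with $j>k_i(t)$ by $\ell_j^0$. By (2), every replaced link has $j\ge k_i(t)+2$.

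Condition on the coins and the seed. By induction, using (1), (3) and Lemma~\ref{lem:chain}(a), everything client $i$ sees or computes through phase $t$ of this run is a function of the $\uu_j$ with $j\le k_i(t)$. Given these vectors, each later $\uu_j$ is uniform on the unit sphere of a subspace of dimension at least $d-m$. So for any query or output $\x$ of client $i$ in phase $t$, and any $k_i(t)<j\le m$,
\[
\Pr\big(|\langle\uu_j,\x\rangle|>\sigma\|\x\|\big)\le\frac1{(d-m)\sigma^2}.
\]
There are at most $n(\tau+1)(B+1)$ such points. For large $d$, a union bound shows that with probability at least $3/4$ each of them is $k_i(t)$-blind for its own client and phase.

\emph{Comparison.} On this event, Lemma~\ref{lem:chain}(a) shows that every auxiliary answer equals the true answer. By induction the two runs coincide. With probability at least $1/2$ we also have $K_\tau\le K$, and then all true outputs are $K$-blind. By averaging, this probability is at least $1/2$ for some fixed frame.
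\end{proof}

\subsubsection*{A.4.1 Proof of Theorems~\ref{thm:lower} and \ref{thm:sc}(ii)}
Take $N=\lfloor\kappa/(4C_1^2)\rfloor$ in the PLC case and $N=\lfloor\sqrt\kappa/(2C_1)\rfloor$ in the convex case. In both cases take
\[
K=N\Big\lfloor\log_{16}\frac R{8C_1^2\epsilon}\Big\rfloor .
\]
If $C_0$ is large enough, then $N\ge2$ and $K\ge cN\log(R/\epsilon)$ for an absolute constant $c>0$. Define
\[
f_i(\x)=\frac{L\lambda^2}{4C_1}h_i(\x/\lambda),\qquad\text{with $\lambda>0$ such that }\frac{L\lambda^2}{4C_1}=\frac R{2C_1\Gamma}.
\]
By Lemma~\ref{lem:chain}(b), $h$ is $4C_1$-smooth and each $h_i$ is $4C_1\xi$-smooth. So Assumption~\ref{as:L} holds. By (e) and the choice of $N$, the function $f$ satisfies PLC with parameter $\mu$ in the first case. In the second case $f$ is $\mu$-strongly convex and every $f_i$ is convex. By (c),
\[
R_0\le\frac R{2C_1\Gamma}\Big(C_1\Gamma+\frac L{4C_1\hat L}\cdot\frac n{|\mathcal A|}\cdot C_1\Gamma\Big)\le R .
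\]
By (d), every $K$-blind point satisfies
\[
f(\x)-f^*\ge\frac R{2C_1^2}\,16^{-K/N}\ge4\epsilon .
\]
The scaling does not depend on the frame, so a protocol for the $f_i$ is also a protocol for the $h_i$. By Lemma~\ref{lem:flow}, every protocol with $\tau\le KD/(4\omega)$ rounds fails on some instance. Substituting the bounds on $K$, $N$ and $D$ proves both statements. \qed

\end{document}
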